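# Averaged Projections and Width-dependent Rates for Multiple-sets Split Problems with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a parallel extragradient method for the multiple-sets split equilibrium problem in which the usual projection is replaced by an average of projections. The domain space is uniformly convex and the range space is an arbitrary Banach space. Strong convergence is proved for bifunctions that have a common Minty solution and satisfy convexity, semicontinuity and a local first-order condition. These hypotheses are weaker than those in the main theorem of Moradlou, Jouymandi and Akhavan Ghassabzade, and we show that their iteration can fail to converge in norm. If the range space is $p$-uniformly convex and a Lipschitz-type condition holds, the range residual after $n$ iterations is $O(n^{-1/p}w_{\lceil cn\rceil}(A))$, where $w_m(A)$ is determined by the Kolmogorov widths of the linear operator $A$. For Lipschitz problems with a Minty solution, this rate is optimal in the number of evaluations, even among randomized methods, for each nonzero $A$ between Hilbert spaces and each nonzero diagonal $A$ on $\ell_p$, $2\le p<\infty$.

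*2020 Mathematics Subject Classification.* 65K10, 47J25, 90C60, 41A46.

*Key words and phrases.* Averaged projection, Kolmogorov width, Minty solution, multiple-sets split equilibrium problem, parallel extragradient method.

## 1. Introduction

Let $A\colon E_1\to E_2$ be a nonzero bounded linear operator between real Banach spaces. Consider nonempty closed convex sets $C_1,\dots,C_r\subseteq E_1$ and $Q_1,\dots,Q_s\subseteq E_2$, with intersections $C$ and $Q$, and bifunctions $f_i\colon C_i\times C_i\to\mathbb R$ and $g_j\colon Q_j\times Q_j\to\mathbb R$. The multiple-sets split equilibrium problem (MSSEP) [11] asks for $x^*\in C\cap A^{-1}Q$ such that
$$f_i(x^*,y)\ge0\quad(y\in C_i,\ 1\le i\le r),\qquad g_j(Ax^*,w)\ge0\quad(w\in Q_j,\ 1\le j\le s).$$
Its solution set is written $\mathtt{ME}$. The set $\mathtt{MD}$ of Minty solutions consists of the points $x^*\in C\cap A^{-1}Q$ such that
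$$f_i(y,x^*)\le0\quad(y\in C_i,\ 1\le i\le r),\qquad g_j(w,Ax^*)\le0\quad(w\in Q_j,\ 1\le j\le s).$$
For pseudomonotone bifunctions, $\mathtt{ME}\subseteq\mathtt{MD}$. Bifunctions of the form $\langle y-x,Fx\rangle$ give the multiple-sets split variational inequality problem (MSSVIP); see [5, 11].

The extragradient method goes back to Korpelevich [12]. For a bifunction $h$ it is usually studied under Mastroeni's Lipschitz-type condition [15]:
$$h(x,z)-h(x,y)-h(y,z)\le L\big(\|x-y\|^2+\|y-z\|^2\big).\tag{1.1}$$
Kim and Dinh [11] applied it to (MSSEP) in Hilbert spaces. Moradlou, Jouymandi and Akhavan Ghassabzade [16, Theorem 3.10] stated a strong convergence theorem in $p$-uniformly convex and uniformly smooth spaces. Their bifunctions are pseudomonotone and jointly continuous, and satisfy a Bregman version of (1.1). However, inequality (3.21) of [16] omits an exponent $p$, and Example 4.6 below shows that the theorem fails in $\ell_2$. An improvement of it must therefore change the iteration.

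Anchoring is a known way to obtain strong convergence. Examples are the shrinking projection method [21] and the Halpern scheme of [8] for split equality problems in Banach spaces. For nonmonotone equilibrium problems in Hilbert spaces, see [7, 20]. As for rates, Dang and Lan [6] obtained a residual $O(n^{-1/2})$ for a single Lipschitz variational inequality with a Minty solution. In finite dimensions, geometric rates under the Minty condition were proved by Anagnostides et al. [1] with an extragradient ellipsoid method, and by Soleymani et al. [19] with resolvents. Neither type of bound benefits from compactness of an operator $A$ of infinite rank, which is the typical situation in inverse problems. For convex minimization and monotone operators, gains from a small feasible set have recently been obtained in [3, 14].

In this paper we construct one sequence that converges strongly under weaker hypotheses than those of [16] and whose residuals reflect the widths of $A$ (Theorem 3.9). For example, let the spaces be Hilbert spaces, let (1.1) hold, and let the singular values of $A$ be of order $k^{-\alpha}$. Then the range residual is $O(n^{-\alpha-1/2})$. Theorem 4.4 gives matching lower bounds within the class of Lipschitz problems with a Minty solution, for each operator between Hilbert spaces and each diagonal operator on $\ell_p$, $2\le p<\infty$.

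Several ingredients come from earlier work. We use the center of gravity method [13, 17], Grünbaum's argument [9], extragradient cuts with a margin as in [1], and nested sets as in [20, 21]. Weighted centroids of enlarged convex sets appear in [2]. The trade-off between covering numbers and uniform convexity, and lower bounds by coordinatewise binary search, appear in [3]. Our new tool is a Grünbaum-type inequality for averages of projections in a Banach space (Lemma 3.6).

## 2. Preliminaries

Let $E\ne\{0\}$ be a real Banach space with closed unit ball $B_E$ and modulus of convexity $\delta_E$. Closed balls are written $B(x,R)$. For $p\ge2$, the space is $p$-uniformly convex if $\delta_E(\tau)\ge c\tau^p$ on $[0,2]$ for some $c>0$. A uniformly convex space is reflexive, and in it weak convergence together with convergence of the norms implies strong convergence.

For $a,b\in E$ and $m\in\mathbb N$, put
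$$\kappa(a,b)=\|a\|^2+\|b\|^2-2\Big\|\frac{a+b}2\Big\|^2\ge 0,$$
$$\gamma_m(E)=\sup\{\|a-b\|:\ \|a\|,\|b\|\le2,\ \kappa(a,b)\le4/m\}.$$
These numbers are nonincreasing in $m$ and lie in $(0,4]$. In a Hilbert space, $\gamma_m=\sqrt{8/m}$.

**Lemma 2.1.** *If $E$ is uniformly convex, then $\gamma_m(E)\to0$. If $E$ is $p$-uniformly convex, then $\gamma_m(E)=O(m^{-1/p})$.*

*Proof.* Let $2\ge\alpha=\|a\|\ge\beta=\|b\|$ and $\tau=\|a-b\|>0$. Then
$$\kappa(a,b)=\frac{(\alpha-\beta)^2}2+2\Big[\Big(\frac{\alpha+\beta}2\Big)^2-\Big\|\frac{a+b}2\Big\|^2\Big].$$
If $\alpha-\beta\ge\tau/2$, then $\kappa\ge\tau^2/8$. Otherwise $a'=\beta a/\alpha$ satisfies $\tau/2<\|a'-b\|\le2\beta$, so
$$\Big\|\frac{a+b}2\Big\|\le\frac{\alpha+\beta}2-\beta\,\delta_E\Big(\frac\tau{2\beta}\Big),\qquad \kappa\ge2\beta^2\delta_E\Big(\frac\tau{2\beta}\Big).$$
In both cases $\kappa\ge\frac{\tau^2}8\delta_E(\tau/4)$. If $\delta_E(\tau)\ge c\tau^p$, the same two estimates give $\kappa\ge\min\{2,8c\}(\tau/4)^p$. □

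For a nonzero bounded linear operator $T\colon E_1\to E$, define
$$d_T(\tau)=\min\{\dim V:\ V\subseteq E\text{ a subspace},\ T(B_{E_1})\subseteq V+\tau B_E\}\in\{0,1,\dots,\infty\},$$
$$b_T(\sigma)=\sum_{j\ge0}d_T(2^j\sigma),\qquad w_m(T)=\inf\{\sigma>0:\ b_T(\sigma)\le m\}.$$
Thus $d_T$ is the inverse function of the Kolmogorov widths of $T$. For a compact operator between Hilbert spaces, it counts the singular values larger than $\tau$.

The function $d_T$ is nonincreasing and vanishes exactly for $\tau\ge\|T\|$. Hence $w_m(T)$ is nonincreasing in $m$, $0<w_m(T)\le\|T\|$, and $b_T(2w_m(T))\le m$. The definitions also give
$$\begin{aligned}&w_m(T)\to0&&\text{if $T$ is compact},\\ &w_m(T)=O(m^{-\alpha})&&\text{if }d_T(\tau)=O(\tau^{-1/\alpha}),\\ &w_m(T)\le2^{-\lfloor m/d\rfloor}\|T\|&&\text{if $T$ has rank $d$}.\end{aligned}\tag{2.1}$$

The next lemma is an elementary form of Carl's comparison between entropy and widths [4].

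**Lemma 2.2.** *If $b_T(\sigma)<\infty$, then $T(B_{E_1})$ is a union of at most $21^{b_T(\sigma)}$ sets of diameter at most $4\sigma$.*

*Proof.* Let $P\subseteq T(B_{E_1})$ have diameter at most $8\tau$, and let $V$ realize $d=d_T(\tau)<\infty$. Assign to each point of $P$ a point of $V$ within distance $\tau$. The assigned points lie in a ball of $V$ of radius $10\tau$. By comparison of volumes, this ball is covered by $21^d$ balls of radius $\tau$. So $P$ splits into at most $21^d$ sets of diameter at most $4\tau$. Apply this successively with $\tau=2^j\sigma,\dots,2\sigma,\sigma$, where $2^j\sigma\ge\|T\|$. □

**Lemma 2.3** (Prékopa [18]). *If $\psi\colon\mathbb R\times\mathbb R^d\to(-\infty,+\infty]$ is convex and the integrals $\int e^{-\psi(\tau,v)}\,dv$ are finite, then they define a log-concave function of $\tau$.*

For a bifunction $h$ on a closed convex set $X\subseteq E$ and a point $t\in X$, the *residual* $\operatorname{res}_h(t)$ is the infimum of the numbers $\delta>0$ for which some $y\in X\cap B(t,\delta)$ satisfies
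$$h(y,w)\ge-\delta\max\{\delta,\|w-y\|\}\qquad\text{for all }w\in X.\tag{2.2}$$

This quantity controls the usual residuals. Let $h(x,y)=\langle y-x,Fx\rangle$ with $F$ being $L$-Lipschitz. If $X=E$, then (2.2) gives $\|Fy\|\le\delta$, so
$$\|Ft\|\le(1+L)\operatorname{res}_h(t).\tag{2.3}$$
In a Hilbert space, taking $w=P_X(y-Fy)$ in (2.2) gives $\|w-y\|\le\delta$, so $\|t-P_X(t-Ft)\|\le(3+L)\operatorname{res}_h(t)$.

## 3. Parallel extragradient methods with averaged projections

From now on $E_1$ is uniformly convex and $E_2$ is any real Banach space. Write $T_1$ for the identity of $E_1$ and put $T_2=A$. A *component* of the problem is a triple $(h,X,l)$ equal to $(f_i,C_i,1)$ or $(g_j,Q_j,2)$. We impose the following conditions, the first three on every component.

**(B1)** For each $x\in X$, $h(x,x)=0$ and $h(x,\cdot)$ is convex and lower semicontinuous.

**(B2)** For each $y\in X$, $h(\cdot,y)$ is upper semicontinuous in norm.

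**(B3)** For each $u\in X$ and $\eta>0$, all $x,y,z\in X$ sufficiently close to $u$ satisfy
$$h(x,z)-h(x,y)-h(y,z)\le\eta(\|x-y\|+\|y-z\|).$$

**(B4)** $\mathtt{MD}\ne\emptyset$.

**Example 3.1.** Let $h(x,y)=\langle y-x,Fx\rangle+\psi(y)-\psi(x)$, where $F\colon X\to E_l^*$ is norm continuous and $\psi\colon X\to\mathbb R$ is convex and lower semicontinuous. The left side in (B3) equals $\langle z-y,Fx-Fy\rangle$, so (B1)–(B3) hold. If $F$ is $L$-Lipschitz, then (1.1) holds.

**Remark 3.2.** The hypotheses of [16, Theorem 3.10] imply (B1)–(B4). They contain (B1) and (B2), and pseudomonotonicity together with $\mathtt{ME}\ne\emptyset$ gives (B4). Their $\Delta$-Lipschitz-type condition bounds the left side in (B3) by $c_1\Delta_p(x,y)+c_2\Delta_p(y,z)$, where $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. We have $0\le\Delta_p(x,y)\le\|x-y\|\,\|J_px-J_py\|$, and the duality mapping $J_p$ of a uniformly smooth space is norm continuous. Hence (B3) holds.

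**Definition 3.3** (Averaged projection). Fix $x_0\in E_1$, $R>0$ and $m\in\mathbb N$. For $l=1,2$, put $\sigma_l=2Rw_m(T_l)$ and choose an affine subspace $V_l\subseteq E_l$ with
$$\dim V_l\le m,\qquad T_l(B(x_0,R))\subseteq V_l+\sigma_lB_{E_l}.$$
This is possible because $b_{T_l}(2w_m(T_l))\le m$. Normalize Lebesgue measure on $V_l$ so that balls of radius $\sigma_l$ have measure one; if $V_l$ is a point, use the unit mass. Give $V=V_1\times V_2$ the product measure.

For $x\in E_1$ and $v\in V$, put $a_l=(T_lx-v_l)/\sigma_l$ and
$$\Phi(x,v)=\begin{cases}m(\|a_1\|^2+\|a_2\|^2)&\text{if }\|a_1\|,\|a_2\|\le2,\\+\infty&\text{otherwise.}\end{cases}$$
For a closed convex set $K\subseteq B(x_0,R)$, define
$$\varphi_K(v)=\inf_{x\in K}\Phi(x,v),\qquad Z(K)=\int_Ve^{-\varphi_K(v)}\,dv.$$
When $\varphi_K(v)<\infty$, let $x_K(v)$ be the minimizer. For $K\neq\emptyset$, the *averaged projection* is
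$$c(K)=\frac1{Z(K)}\int_Vx_K(v)e^{-\varphi_K(v)}\,dv.$$
Lemma 3.5 shows that these objects are well defined.

**Algorithm 3.4** (Parallel extragradient method with averaged projections).

**Step 0:** Choose $x_0\in E_1$ and $R_0>0$. Set $R=R_0$, $D=C\cap A^{-1}Q$ and $k=1$.

**Step 1:** Set $m=2^k$, take $\sigma_l$ and $V_l$ from Definition 3.3, and put
$$\varepsilon_1=2\sigma_1\gamma_m(E_1),\qquad\varepsilon_2=\min\{2\sigma_2\gamma_m(E_2),\ \|A\|\varepsilon_1\}.$$
Set $K=D\cap B(x_0,R)$ and $\mathcal P=\emptyset$.

**Step 2:** If $K=\emptyset$, go to Step 6. Otherwise choose $c\in K$ with $\|T_l(c-c(K))\|\le\varepsilon_l/3$ for $l=1,2$.

**Step 3:** For all components $(h,X,l)$ in parallel, put $t=T_lc$ and find $y\in X\cap B(t,2\varepsilon_l)$ such that
$$h(t,y)\le\inf\{h(t,w):w\in X\cap B(t,2\varepsilon_l)\}+\varepsilon_l^2.$$
The component *passes* if $h(y,z)\le0$ for some $z\in X\cap B(t,\varepsilon_l)$.

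**Step 4:** For each component that does not pass, choose a unit vector $\xi\in E_l^*$ such that $\langle z-t,\xi\rangle\le-\varepsilon_l$ for all $z\in X$ with $h(y,z)\le0$. Intersect both $D$ and $K$ with
$$\{x\in E_1:\langle T_l(x-c),\xi\rangle\le-\varepsilon_l\}.\tag{3.1}$$

**Step 5:** If all components pass, add $c$ to $\mathcal P$, choose a unit vector $\xi\in E_1^*$ with $\langle c-x_0,\xi\rangle=\|c-x_0\|$, and intersect $K$ (but not $D$) with the set (3.1) for $l=1$. In every case, return to Step 2.

**Step 6:** If $\mathcal P=\emptyset$, double $R$. Otherwise let $x_k$ be a point of $\mathcal P$ nearest to $x_0$, and increase $k$ by one. Return to Step 1.

An *iteration* is one execution of Steps 3–5. It uses two sections, $h(t,\cdot)$ and $h(y,\cdot)$, of each bifunction. A *round* runs from Step 1 to Step 6.

**Lemma 3.5.** *Let $K\subseteq B(x_0,R)$ be nonempty, closed and convex. Then $e^{-8m}\le Z(K)\le e^{11m}$, and $c(K)$ is a well-defined point of $K$.*

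*Proof.* The function $\Phi$ is jointly convex, so $\varphi_K$ is convex. Take $x\in K$ and $v^0\in V$ with $\|T_lx-v_l^0\|\le\sigma_l$. On the set $\{v:\|v_l-v^0_l\|\le\sigma_l,\ l=1,2\}$, which has measure one, $\varphi_K\le8m$. This gives the lower bound.

If $\varphi_K(v)<\infty$, then $v_l\in T_l(B(x_0,R))+2\sigma_lB_{E_l}$. By Lemma 2.2, this set is a union of at most $21^m$ sets of diameter at most $8\sigma_l$. Each of them meets $V_l$ inside a ball of measure at most $8^m$. Since $\varphi_K\ge0$, we get $Z(K)\le168^{2m}\le e^{11m}$.

Minimizers exist by reflexivity and lower semicontinuity. Let $x,x'\in K$, suppose that $\Phi(x,v)$ and $\Phi(x',v')$ are finite, and let $a_l,a_l'$ be the corresponding vectors. Evaluating $\Phi$ at the midpoint gives
$$\Phi(x,v)+\Phi(x',v')-2\varphi_K\Big(\frac{v+v'}2\Big)\ge m\,\kappa(a_l,a_l'),\qquad l=1,2.\tag{3.2}$$
By (3.2) with $l=1$ and Lemma 2.1, the minimizer is unique.

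The convex set $\operatorname{dom}\varphi_K$ has positive measure. Its boundary is null, and $\varphi_K$ is continuous on its interior. There, (3.2) and Lemma 2.1 show that $x_K$ is continuous. Hence the Bochner integral exists, and $c(K)\in K$ because $K$ is closed and convex. □

**Lemma 3.6.** *Let $K$ be as in Lemma 3.5, let $l\in\{1,2\}$, and let $\xi\in E_l^*$ with $\|\xi\|\le1$. Suppose that $K'\subseteq K$ is closed and convex and*
$$\langle T_l(x-c(K)),\xi\rangle<-\sigma_l\gamma_m(E_l)\qquad\text{for all }x\in K'.$$
*Then $Z(K')\le e^{-1/4}Z(K)$.*

*Proof.* Put $\lambda(x)=\langle T_l(x-c(K)),\xi\rangle$ and
$$K_\tau=\{x\in K:\lambda(x)\ge\tau\},\qquad G(\tau)=Z(K_\tau)/Z(K).$$
The function $(\tau,v)\mapsto\varphi_{K_\tau}(v)$ is a partial infimum of a jointly convex function. It is therefore convex, and $G$ is log-concave by Lemma 2.3.

Give $V$ the probability measure $\mathbb P$ with density $e^{-\varphi_K}/Z(K)$. The random variable $Y(v)=\lambda(x_K(v))$ is bounded and has mean zero. If $Y(v)\ge\tau$, then $\varphi_{K_\tau}(v)=\varphi_K(v)$. Consequently
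$$G(\tau)\ge S(\tau):=\mathbb P(Y\ge\tau).$$
For $0<u<1$, the set $\{\tau:S(\tau)\le u\}$ is an increasing union of half-lines $[\tau,\infty)$, each of which contains $Y$ with probability at most $u$. Thus $\mathbb P(S(Y)\le u)\le u$, and so $\mathbb E[-\log S(Y)]\le\int_0^\infty e^{-\tau}d\tau=1$. Jensen's inequality now gives $\log G(0)\ge\mathbb E\log G(Y)\ge-1$, that is,
$$Z(K_0)\ge e^{-1}Z(K).\tag{3.3}$$

Next let $x\in K'$ and $x'\in K_0$, with $\Phi(x,v)$ and $\Phi(x',v)$ finite. Then $\|a_l-a_l'\|>\gamma_m(E_l)$, so $\kappa(a_l,a_l')>4/m$. By (3.2),
$$\varphi_{K'}+\varphi_{K_0}\ge2\varphi_K+4.$$
Both terms on the left are at least $\varphi_K$, and at each point one of them is at least $\varphi_K+2$. Therefore
$$e^{-\varphi_{K'}}+e^{-\varphi_{K_0}}\le(1+e^{-2})e^{-\varphi_K}.$$
Integrating and using (3.3), we obtain $Z(K')/Z(K)\le1+e^{-2}-e^{-1}<0.77<e^{-1/4}$. □

Let $J$ be the least nonnegative integer such that
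$$R_*:=2^JR_0\ge\operatorname{dist}(x_0,\mathtt{MD}).$$

**Lemma 3.7.** *Algorithm 3.4 is well defined, and the following statements hold.*

(i) *$\mathtt{MD}\subseteq D$ at all times, and $R$ is doubled at most $J$ times.*

(ii) *The point $x_k$ is produced within $77(J+2)2^k$ iterations.*

(iii) *When $x_k$ is produced, $\|x_k-x_0\|\le\|u-x_0\|+\varepsilon_1$ for all $u\in D$.*

*Proof.* We have $t\in X$ because $c\in C\cap A^{-1}Q$. The infimum in Step 3 is finite, since a proper lower semicontinuous convex function has a continuous affine minorant. If a component does not pass, the convex set $\{z\in X:h(y,z)\le0\}$ is disjoint from $B(t,\varepsilon_l)$, and the Hahn–Banach theorem provides $\xi$. This set contains $T_l(\mathtt{MD})$, so Step 4 preserves the inclusion $\mathtt{MD}\subseteq D$.

Every iteration intersects $K$ with at least one half-space (3.1). If $l=2$ and $\varepsilon_2=\|A\|\varepsilon_1$, the same half-space has the form (3.1) with $l=1$ and the functional $A^*\xi/\|A\|$. So we may assume that $\|\xi\|\le1$ and $\varepsilon_l=2\sigma_l\gamma_m(E_l)$. On this half-space,
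$$\langle T_l(x-c(K)),\xi\rangle\le-\tfrac23\varepsilon_l<-\sigma_l\gamma_m(E_l).$$
If $K$ is still nonempty after $N$ iterations of a round, Lemmas 3.5 and 3.6 give $e^{-8m}\le e^{11m-N/4}$, that is, $N\le76m$. Hence a round has at most $77m$ iterations.

If a round ends with $\mathcal P=\emptyset$, then $D\cap B(x_0,R)=\emptyset$. The distance from $x_0$ to $D$ is attained, so $R<\operatorname{dist}(x_0,\mathtt{MD})$. This proves (i). The rounds producing $x_1,\dots,x_k$ use at most $77\cdot2^{k+1}$ iterations in total, and the other rounds before $x_k$ use at most $77J2^k$. This proves (ii).

For (iii), let $u\in D$ at the end of the round. If $\|u-x_0\|>R$, the claim is clear. Otherwise, since $K=\emptyset$, the point $u$ violates a cut made in Step 5 at some $c\in\mathcal P$. Then
$$-\varepsilon_1<\langle u-c,\xi\rangle\le\|u-x_0\|-\|c-x_0\|\le\|u-x_0\|-\|x_k-x_0\|.\qquad\square$$

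**Lemma 3.8.** *Suppose that a component passes in Step 3, and write $\varepsilon=\varepsilon_l$. If $\eta\ge0$ and*
$$h(t,w)-h(t,y)-h(y,w)\le7\eta\varepsilon\qquad\text{for all }w\in X\cap B(t,3\varepsilon),$$
*then $\operatorname{res}_h(t)\le2\varepsilon+14\eta$.*

*Proof.* Take $z\in X\cap B(t,\varepsilon)$ with $h(y,z)\le0$, and let $w\in X\cap B(y,\varepsilon)$. Then $w\in B(t,3\varepsilon)$ and $(z+w)/2\in B(t,2\varepsilon)$. By the choice of $y$ and convexity,
$$h(t,y)-\varepsilon^2\le\tfrac12h(t,z)+\tfrac12h(t,w)\le h(t,y)+7\eta\varepsilon+\tfrac12h(y,w).$$
So $h(y,w)\ge-\delta\varepsilon$, where $\delta=2\varepsilon+14\eta$. Since $h(y,\cdot)$ is convex and vanishes at $y$, it follows that $h(y,w)\ge-\delta\|w-y\|$ for all $w\in X$ with $\|w-y\|>\varepsilon$. Thus (2.2) holds, and $\|y-t\|\le2\varepsilon\le\delta$. □

**Theorem 3.9.** *Let $E_1$ be uniformly convex, let $E_2$ be a Banach space, and assume (B1)–(B4). Let $\{x_k\}$ be generated by Algorithm 3.4.*

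(i) *The sequence $\{x_k\}$ converges strongly to a point $u\in\mathtt{ME}$ with $\|u-x_0\|\le\operatorname{dist}(x_0,\mathtt{MD})$. If the bifunctions are pseudomonotone, then $u$ is the point of $\mathtt{ME}$ nearest to $x_0$.*

(ii) *For $n\ge154(J+2)$, let $x^{(n)}$ be the latest $x_k$ available after $n$ iterations, and put*
$$m=\Big\lceil\frac n{154(J+2)}\Big\rceil,\qquad e_l(n)=4R_*\,\gamma_m(E_l)\,w_m(T_l).$$
*Suppose that a component $(h,X,l)$ satisfies*
$$h(x,z)-h(x,y)-h(y,z)\le\tau\,\omega(\tau),\qquad\tau=\|x-y\|+\|y-z\|,$$
*for all $x,y,z\in X\cap B(T_lx_0,49R_*\|T_l\|)$, where $\omega\ge0$ is nondecreasing. Then*
$$\operatorname{res}_h(T_lx^{(n)})\le2e_l(n)+14\,\omega(7e_l(n)).$$

*Proof.* Let $D_k$ be the set $D$ at the start of the round that produces $x_k$, and let $\varepsilon_{l,k}$ be the tolerances of that round. By Lemma 3.7(i),
$$\varepsilon_{l,k}\le4R_*\gamma_{2^k}(E_l)\,w_{2^k}(T_l).\tag{3.4}$$
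Lemma 2.1 gives $\varepsilon_{1,k}\to0$, and hence also $\varepsilon_{2,k}\le\|A\|\varepsilon_{1,k}\to0$.

The closed convex sets $D_k$ decrease, $x_k\in D_k$, and $D_\infty=\bigcap_kD_k$ contains $\mathtt{MD}$. Let $u$ be the point of $D_\infty$ nearest to $x_0$. Lemma 3.7(iii) gives
$$\limsup_{k\to\infty}\|x_k-x_0\|\le\|u-x_0\|.$$
Every weak cluster point of $\{x_k\}$ lies in $D_\infty$ and is no farther from $x_0$ than $u$, so it equals $u$. Therefore $x_k\rightharpoonup u$ and $\|x_k-x_0\|\to\|u-x_0\|$. Uniform convexity gives $x_k\to u$.

Fix a component. It passed at $t=T_lx_k$. For the points occurring in Lemma 3.8,
$$\|t-y\|+\|y-w\|\le7\varepsilon_{l,k},\tag{3.5}$$
and these points tend uniformly to $T_lu\in X$. By (B3) and Lemma 3.8, $\limsup_k\operatorname{res}_h(T_lx_k)\le14\eta$ for every $\eta>0$. So there are $\delta_k\to0$ and $y_k\to T_lu$ satisfying (2.2). By (B2),
$$h(T_lu,w)\ge\limsup_{k\to\infty}h(y_k,w)\ge0\qquad(w\in X).$$
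Thus $u\in\mathtt{ME}$. In the pseudomonotone case $\mathtt{ME}\subseteq\mathtt{MD}\subseteq D_\infty$, which completes the proof of (i).

For (ii), Lemma 3.7(ii) shows that $x^{(n)}=x_k$ for some $k$ with $2^k\ge m$. By (3.4), $\varepsilon_{l,k}\le e_l(n)\le16R_*\|T_l\|$. Hence $B(T_lx_k,3\varepsilon_{l,k})$ lies in the ball named in the statement. By (3.5), Lemma 3.8 applies with $\eta=\omega(7e_l(n))$. □

**Corollary 3.10.** *In the setting of Theorem 3.9, suppose that $E_l$ is $p$-uniformly convex and that the component $(h,X,l)$ satisfies (1.1). Then, with $n$ and $m$ as in part (ii),*
$$\operatorname{res}_h(T_lx^{(n)})\le M(1+L)R_*\,m^{-1/p}\,w_m(T_l),$$
*where $M$ depends only on $E_l$ and $p$. For $l=2$ this gives the following rates.*

| Operator $A$ | $\operatorname{res}_{g_j}(Ax^{(n)})$ |
|---|---|
| bounded | $O(n^{-1/p})$ |
| compact | $o(n^{-1/p})$ |
| Kolmogorov widths $O(k^{-\alpha})$ | $O(n^{-\alpha-1/p})$ |
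| finite rank | $O(\theta^n)$ for some $\theta<1$ |

*Proof.* Take $\omega(\tau)=L\tau$, and use Lemma 2.1 and (2.1). □

**Theorem 3.11.** *Let $E_1$ be uniformly convex, and consider (MSSVIP) with norm continuous mappings $F_i\colon C_i\to E_1^*$ and $G_j\colon Q_j\to E_2^*$. If it has a Minty solution, then Algorithm 3.4 converges strongly to a solution, using two evaluations of each mapping per iteration. The bound of Corollary 3.10 holds for each $L$-Lipschitz mapping whose space is $p$-uniformly convex.*

*Proof.* Apply Theorem 3.9 and Corollary 3.10 to Example 3.1 with $\psi=0$. □

**Remark 3.12.** The algorithm does not use $L$, $\omega$ or a bound on the distance to a solution. It does use the numbers $\gamma_m(E_l)$ and $w_m(T_l)$ and the approximating subspaces, none of which depends on the bifunctions. Our rates count evaluations of the bifunctions. We do not estimate the cost of the convex subproblems or of approximating $c(K)$, which is an integral in at most $2m$ variables.

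## 4. Illustrations and lower bounds

In this section $2\le p<\infty$ and $1/p+1/q=1$. A *method with $n$ evaluations* evaluates an unknown mapping at $n\ge1$ adaptively chosen points and then returns a point. All other data are known to it, and its computations are unrestricted. A randomized method is a random choice of a deterministic one.

### 4.1. Finite dimensional case

**Example 4.1.** Fix $\varepsilon>0$ and $\theta\in\ell_p^k$. For $\zeta\in\ell_p^k$, let $v_i$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $\zeta_i-\theta_i$, and put
$$\chi_i=\Big(1-\frac{\|(v_1,\dots,v_{i-1})\|_p}\varepsilon\Big)_+,\qquad u_i=\chi_iv_i,\qquad F_\theta(\zeta)=\frac{(|u_i|^{p-2}u_i)_{i\le k}}{6p\,\varepsilon^{p-2}}\in\ell_q^k.$$
The mapping $F_\theta$ has three properties.

(a) $\langle\theta-\zeta,F_\theta(\zeta)\rangle\le0$. Indeed, $u_i(\zeta_i-\theta_i)\ge0$ for each $i$.

(b) $F_\theta$ is $1$-Lipschitz. The set $I=\{i:\chi_i>0\}$ is an initial segment, and $\sum_{i\in I}|v_i|^p\le2\varepsilon^p$. In particular $\|u\|_p\le2^{1/p}\varepsilon$. For a second point $\zeta'$ we may assume $I'\subseteq I$. We have $u_i-u_i'=(\chi_i-\chi_i')v_i+\chi_i'(v_i-v_i')$ and $|\chi_i-\chi_i'|\le\|v-v'\|_p/\varepsilon$, and the first term vanishes outside $I$. Hence $\|u-u'\|_p\le3\|\zeta-\zeta'\|_p$. By Hölder's inequality, the derivative of $u\mapsto(|u_i|^{p-2}u_i)_i$, as a map from $\ell_p^k$ to $\ell_q^k$, has norm at most $2(p-1)\varepsilon^{p-2}$ on the ball of radius $2^{1/p}\varepsilon$. The claim follows.

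(c) If $|\zeta_i-\theta_i|\ge\varepsilon$ for some $i$, then $\|F_\theta(\zeta)\|_q\ge4^{1-p}\varepsilon/(6p)$. To see this, let $j$ be the first index with $\|(v_1,\dots,v_j)\|_p\ge\varepsilon/2$. Then $\chi_1,\dots,\chi_j\ge1/2$, so $\|u\|_p\ge\varepsilon/4$.

**Lemma 4.2.** *Let $b_1,\dots,b_k$ be positive integers with $\sum_i b_i\ge2n+1$, and let*
$$\Theta=\prod_{i=1}^k\{2\varepsilon j:\ j=0,1,\dots,2^{b_i+1}-1\}.$$
*For every randomized method with $n$ evaluations of $F_\theta$, there is $\theta\in\Theta$ for which the output $\zeta$ satisfies $\|F_\theta(\zeta)\|_q\ge4^{1-p}\varepsilon/(6p)$ with probability at least $1/2$.*

*Proof.* Let $\hat\zeta\in\Theta$ be obtained by rounding each coordinate of $\zeta$ to a nearest grid value, with a fixed rule for ties. Suppose $\hat\zeta\ne\theta$, and let $i$ be the first index at which they differ. Then $|\zeta_i-\theta_i|\ge\varepsilon$, so (c) applies. Moreover $v_i=\pm\varepsilon$ and $\chi_j=0$ for $j>i$. Thus $F_\theta(\zeta)$ is determined by $\zeta$, the index $i$ and the sign of $v_i$.

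Consider a deterministic method with queries $\zeta^1,\dots,\zeta^n$ and output $\zeta^{n+1}$. Call $\theta$ *found* if $\hat\zeta^j=\theta$ for some $j\le n+1$. Let $i_j$ be the first index at which $\hat\zeta^j$ and $\theta$ differ, with $i_j=k+1$ if there is none. Put $\mu_0=1$ and $\mu_j=\max\{i_1,\dots,i_j\}$. Encode a found $\theta$ by $(\mu_1,\dots,\mu_n)$ and the $n$ signs, taking the sign to be positive when $i_j=k+1$.

This code determines $\theta$. Indeed, suppose that $\mu_{j-1}\le k$ and that we have recovered the first $j-1$ answers and the coordinates $\theta_i$ with $i<\mu_{j-1}$. Then $\zeta^j$ is known. If $\hat\zeta^j$ disagrees with the known coordinates, we can read off $i_j$, and $\mu_j=\mu_{j-1}$. Otherwise $i_j=\mu_j$, and $\theta_i=\hat\zeta^j_i$ for $i<\mu_j$. So we recover either $\theta$ itself or, using the sign, the $j$th answer. Finally, if $\mu_n\le k$, then $\theta=\hat\zeta^{n+1}$.

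The sequence $(\mu_j)$ is nondecreasing with values in $\{1,\dots,k+1\}$. Hence the number of found points is at most
$$\binom{n+k}n2^n\le2^{2n+k}\le|\Theta|/2.$$
Averaging over the random choice of the method, some $\theta$ is found with probability at most $1/2$. □

### 4.2. Infinite dimensional case

Fix $l\in\{1,2\}$ and $R>0$. Let $\mathcal F_l(R)$ be the class of problems (MSSVIP) with the following data:

- $r=s=1$, $C=E_1$ and $Q=E_2$;
- the mapping $F$ on $E_l$ is $1$-Lipschitz, and the other mapping is zero;
- $\mathtt{MD}\cap B(0,R)\ne\emptyset$.

We write $h$ for the bifunction of $F$.

**Proposition 4.3.** *Let $\sigma>0$, and let $b_1,\dots,b_k$ be positive integers with $k\le2n+1\le\sum_i b_i$. Suppose that there are bounded linear operators $S\colon\ell_p^k\to E_1$ and $U\colon E_l\to\ell_p^k$ such that $\|S\|\le1$, $U^*$ is isometric, and*
$$UT_lS=\operatorname{diag}(2^{b_i-1}\sigma).$$
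*Then for every randomized method with $n$ evaluations there is a problem in $\mathcal F_l(R)$ on which its output $x$ satisfies, with probability at least $1/2$,*
$$\operatorname{res}_h(T_lx)\ge\frac{R\sigma\,n^{-1/p}}{48p\,4^p}.$$

*Proof.* Take $\varepsilon=R\sigma(2n+1)^{-1/p}/8$ and $F=U^*F_\theta U$ with $\theta\in\Theta$. This mapping is $1$-Lipschitz by (b). The point $x^*=S\big((2^{1-b_i}\theta_i/\sigma)_i\big)$ satisfies $UT_lx^*=\theta$ and $\|x^*\|\le8\varepsilon k^{1/p}/\sigma\le R$. By (a), $x^*\in\mathtt{MD}$.

An evaluation of $F$ can be simulated by one evaluation of $F_\theta$. By (2.3), $\operatorname{res}_h(T_lx)\ge\frac12\|F_\theta(UT_lx)\|_q$. Now apply Lemma 4.2 and the inequality $(2n+1)^{1/p}\le2n^{1/p}$. □

**Theorem 4.4.** *Suppose that either $E_1$ and $E_2$ are Hilbert spaces and $p=2$, or $E_1=E_2=\ell_p$ with $2\le p<\infty$ and $A$ is diagonal. Let $l\in\{1,2\}$. For every randomized method with $n$ evaluations there is a problem in $\mathcal F_l(R)$ on which its output $x$ satisfies, with probability at least $1/2$,*
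$$\operatorname{res}_h(T_lx)\ge\frac{R\,n^{-1/p}\,w_{2n}(T_l)}{96p\,4^p}.$$

*Proof.* Write $T=T_l$ and $\sigma=w_{2n}(T)/2$, so that $b_T(\sigma)\ge2n+1$.

In the Hilbert case, let $H_j$ ($j\ge1$) be the spectral subspace of $(TT^*)^{1/2}$ for the interval $(2^{j-1}\sigma,2^j\sigma]$. Then $d_T(2^j\sigma)\le\sum_{i>j}\dim H_i$ for $j\ge0$, and therefore
$$\sum_{j\ge1}j\dim H_j\ge2n+1.$$
So we can choose orthonormal vectors $e_i\in H_{b_i}$, $1\le i\le k$, with $k\le2n+1\le\sum_i b_i$. Put
$$Uy=(\langle y,e_i\rangle)_{i\le k},\qquad S\zeta=T^*(TT^*)^{-1}\sum_i2^{b_i-1}\sigma\zeta_ie_i,$$
where the inverse is taken on $\bigoplus_jH_j$. The spaces $H_j$ are orthogonal and invariant under $TT^*$, and $(TT^*)^{-1}\le(2^{j-1}\sigma)^{-2}$ on $H_j$. Hence $\|S\|\le1$, and Proposition 4.3 applies.

In the diagonal case, let $H_j$ be the closed span of the coordinate vectors whose diagonal entries have modulus in $(2^{j-1}\sigma,2^j\sigma]$. The same count gives distinct coordinate vectors $e_i\in H_{b_i}$, with diagonal entries $\lambda_i$. Let $U$ be the restriction to these coordinates, put $S\zeta=\sum_i2^{b_i-1}\sigma\lambda_i^{-1}\zeta_ie_i$, and apply Proposition 4.3. □

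On $\mathcal F_l(R)$, Algorithm 3.4 with $x_0=0$ and $R_0=R$ has $J=0$. Corollary 3.10 then gives the upper bound $O(Rn^{-1/p}w_{\lceil n/308\rceil}(T_l))$. So in the setting of Theorem 4.4, the algorithm is optimal up to constant factors in the accuracy and in the number of evaluations, and these factors do not depend on $A$.

**Example 4.5.** Let $E_1=E_2=L_p[0,1]$ and $(Ax)(\tau)=\int_0^\tau x$. Divide $[0,1]$ into $k$ equal intervals $I_i$. Replacing $Ax$ on each $I_i$ by its value at the left endpoint causes an error of at most $\|x\|/k$. Hence $d_A(\tau)\le2/\tau$ and $w_m(A)\le4/m$.

Conversely, take $k=2n+1$. Let $S$ send the $i$th coordinate vector to the function equal to $k^{1/p}$ on the left half of $I_i$, to $-k^{1/p}$ on its right half, and to zero elsewhere. Put $(Uy)_i=k^{1/q}\int_{I_i}y$. Then $S$ and $U^*$ are isometric, and $UAS$ is $1/(4k)$ times the identity. Proposition 4.3 applies with $b_i=1$ and $\sigma=1/(4k)$. Thus the optimal range residual on $\mathcal F_2(R)$ is of order $Rn^{-1-1/p}$, and Algorithm 3.4 attains it.

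The last example shows that [16, Theorem 3.10] is false as stated. It borrows from Hundal [10] the idea of turning a vector slowly through an orthonormal sequence.

**Example 4.6.** In [16, Algorithm 3.3], take $p=2$ and $r=s=2$, let all spaces and sets be $\ell_2$, let $A=I$, and let all step sizes and weights be $1/2$. Put $g_j=0$ and $f_i(x,y)=\psi(y)-\psi(x)$, where $\psi$ is continuous and convex and has a minimizer. All hypotheses of [16] hold, with Lipschitz-type constants equal to $1$, and $\mathtt{ME}=\arg\min\psi$. The iteration becomes
$$y_n=\arg\min_y\{\psi(y)+\|y-x_n\|^2\},\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=P_{O_0\cap\dots\cap O_n}x_n,$$
where $O_0=\ell_2$ and $O_n=\{x:\|z_n-x\|\le\|x_n-x\|\}$ for $n\ge1$. Start at the first coordinate vector. We construct $\psi$ with $\mathtt{ME}=\{0\}$ and $\|x_n\|^2\ge1/2$ for all $n$.

*The cones.* For $\tau=(j-1)\pi+\beta$ with $j\ge1$ and $0\le\beta\le\pi$, let $W(\tau)$ be the set of $x\in\ell_2$ such that $x(1)=\dots=x(j-1)=0$ and
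$$(x(j),x(j+1))\in\{\rho(\sin\alpha,-\cos\alpha):\ \rho\ge0,\ \beta\le\alpha\le\pi\}.$$
The two descriptions at a multiple of $\pi$ agree. These closed convex cones decrease to $\{0\}$. Successive plane rotations show that $\operatorname{dist}(x,W(\tau+\delta))\le\delta\|x\|$ for $x\in W(\tau)$. Put
$$\delta_k=\frac1{4k},\qquad W_k=W\Big(\sum_{j<k}\delta_j\Big),\qquad\psi_k=\max_{j\le k}a_j\operatorname{dist}(\cdot,W_j)^2,\qquad\psi=\sup_k\psi_k,$$
where the positive numbers $1=a_1\ge a_2\ge\cdots$ are chosen below. The function $\psi$ is convex and $0\le\psi\le\|\cdot\|^2$, so it is continuous. Its only zero is $0$, because $\sum\delta_k=\infty$.

*The iteration for $\psi_k$.* The set of minimizers of $\psi_k$ is $W_k$. For $w\in W_k$ we have $\|y_n-w\|\le\|x_n-w\|$. Hence $W_k\subseteq O_n$, and
$$\|x_{n+1}-w\|^2+\|x_{n+1}-x_n\|^2\le\|x_n-w\|^2\qquad(w\in W_k).\tag{4.1}$$
In particular $\|y_n\|\le\|x_n\|\le1$ and $x_{n+1}-x_n\to0$. For $n\ge1$, the inclusion $x_{n+1}\in O_n$ gives $\|x_n-y_n\|\le4\|x_{n+1}-x_n\|$. Since $2(x_n-y_n)\in\partial\psi_k(y_n)$, we get $\psi_k(y_n)\le2\langle x_n-y_n,y_n\rangle\to0$. Therefore $\operatorname{dist}(x_n,W_k)\to0$. Also $\partial\psi_k=\{0\}$ on $W_k$, so $x_n\notin W_k$ implies $\psi_k(y_n)>0$.

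*The weights.* Put $N_1=0$. Suppose that $a_1,\dots,a_k$ and $N_k$ have been chosen so that the iteration for $\psi_k$ satisfies
$$x_n\notin W_k\quad(n<N_k),\qquad\operatorname{dist}(x_{N_k},W_k)\le\delta_k.\tag{4.2}$$
This holds for $k=1$. Choose $0<a_{k+1}\le a_k$ with $a_{k+1}\le\psi_k(y_n)$ for all $n<N_k$. Then $\psi$ and every $\psi_j$ with $j>k$ dominate $\psi_k$ and agree with it at these points $y_n$. So they all generate the same $x_0,\dots,x_{N_k}$. Let $N_{k+1}$ be the first $n\ge N_k$ at which the iteration for $\psi_{k+1}$ satisfies $\operatorname{dist}(x_n,W_{k+1})\le\delta_{k+1}$. Then (4.2) holds for $k+1$.

*The norms.* Put $x=x_{N_k}$, $x'=x_{N_{k+1}}$ and $w=P_{W_{k+1}}x$. Then $\|x-w\|\le2\delta_k$. By (4.1) for $\psi_{k+1}$, we have $\|x'-\rho w\|\le\|x-\rho w\|$ for all $\rho>0$. Letting $\rho\to\infty$ gives $\langle x',w\rangle\ge\langle x,w\rangle=\|w\|^2$. Hence
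$$\|x'\|^2\ge\|w\|^2\ge\|x\|^2-4\delta_k^2.$$
Since $\sum4\delta_k^2=\pi^2/24<1/2$, we obtain $\|x_{N_k}\|^2\ge1/2$ for all $k$. If $\{N_k\}$ were bounded, (4.2) would put one of these points in $\bigcap_kW_k=\{0\}$. So $N_k\to\infty$. As $\|x_n\|$ is nonincreasing, $\|x_n\|^2\ge1/2$ for every $n$.

## 5. Conclusions

With averaged projections, the parallel extragradient method converges strongly for (MSSEP) under (B1)–(B4), for a uniformly convex domain space and any Banach range space. This covers every problem with $A\neq0$ admitted in [16, Theorem 3.10]. Under $p$-uniform convexity and (1.1), the same sequence has residuals governed by the widths of $A$.

For Lipschitz problems with a Minty solution, the rates are optimal in evaluations for each operator between Hilbert spaces and, when $2\le p<\infty$, for each diagonal operator on $\ell_p$. The range rate is also optimal for integration on $L_p[0,1]$ with such $p$. We do not claim optimality for the smaller class of pseudomonotone problems or for general operators between Banach spaces.
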